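# Information Parsimony Forces Symmetry: A Trichotomy for Hierarchical Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Information-theoretic accounts of symmetry rest on the hope that symmetries emerge from compression. Bottlenecks are known to respect the symmetries that a system already has. We determine when compressibility guarantees that there are symmetries to be found. Suppose that an encoder of rate $R$ nearly preserves the divergence of a distribution from a hierarchical model, in the sense of the Divergence Information Bottleneck. Must the distribution be close to one whose deviation from the model is exactly invariant under a group of coordinatewise permutations, with a number of orbits independent of the alphabets? We answer this for every hierarchical model on at least two variables. If all pairs of variables interact, $\exp\Theta(R)$ orbits are necessary and sufficient. If the non-interacting pairs form a non-empty matching and all marginals are free, the answer is $\exp\exp\Theta(R)$. For all other models no bound exists, even at two bits. For mutual information, we also obtain a result along the whole trade-off curve, and show that a large equivariance group does not by itself make a channel compressible.

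## 1. Introduction

Why should a system with limited informational resources come to represent symmetries? Achille and Soatto (2018) linked invariance to the Information Bottleneck (IB) of Tishby et al. (2000). Charvin et al. (2023) proposed a broader duality: structure makes informational efficiency possible, and efficiency must in turn rely on structure. To study it, Charvin et al. (2024) introduced the Divergence Information Bottleneck (DIB), which compresses data while preserving its divergence from a hierarchical model. Such divergences are standard measures of complexity (Ay et al., 2011). The programme is pursued in Charvin (2026).

The theorems of Charvin et al. (2023, 2024) identify the symmetries of a system with the transformations that leave a lossless bottleneck unchanged. They do not say that a compressible system has any symmetry, since even a one-bit encoder can have a trivial stabiliser. For symmetry to emerge from parsimony, one needs an inverse theorem: *a low rate should force proximity to a highly symmetric system, however large the alphabets are.*

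We prove such a theorem, classify the hierarchical models for which it holds, and find the growth order of the number of orbits in each case. It applies to all encoders, optimal or not, and no group is assumed in advance.

The symmetric approximations we obtain are block models, which recalls regularity lemmas (Frieze and Kannan, 1999; Tao, 2006). Those lemmas approximate every bounded matrix by blocks, up to a pseudo-random remainder which can be large in $\ell^1$. We show that, for precisely the models in our classification, such a remainder cannot pass through a bottleneck of bounded rate.

Section 2 sets up the problem and corrects an identity in the original presentation of the DIB. Section 3 gives the classification and its application to equivariances, and Section 4 the examples proving optimality. Sections 5 and 6 discuss limitations and conclude.

**Assumptions and notations.** Alphabets are finite, except that an encoder's output $T$ may be countable. Logarithms are natural, $[d]:=\{1,\dots,d\}$, and $\mathcal U$ is the uniform distribution. We write $\kappa\cdot p$ for the image of $p$ through a channel $\kappa$. The number of variables $d\ge2$ is fixed, and constants in $O(\cdot)$ depend only on $d$.

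## 2. Divergence Information Bottleneck and Split Symmetries

Let $\mathcal A=\mathcal A_1\times\dots\times\mathcal A_d$. Let $\Sigma$ be a non-empty family of subsets of $[d]$, closed under taking subsets, with $[d]\notin\Sigma$. Denote by $\mathcal M$ the set of functions $\prod_{S\in\Sigma}F_S(a_S)$ with all $F_S>0$. The *hierarchical model* $\mathcal E$ consists of the probability distributions in $\mathcal M$.

We consider distributions $p$ for which $\Lambda:=\inf_{r\in\mathcal E}D(p\|r)$ is attained at some $\tilde p\in\mathcal E$. This holds if $p$ has full support. Moreover, $\tilde p$ is characterised as the element of $\mathcal E$ with the same $S$-marginals as $p$ for all $S\in\Sigma$ (Ay et al., 2017).

The DIB minimises the *rate* $I_\kappa(A;T)$, where $A\sim p$, subject to a lower bound on
$$D(\kappa\cdot p\,\|\,\kappa\cdot\mathcal E):=\inf_{r\in\operatorname{cl}\mathcal E}D(\kappa\cdot p\,\|\,\kappa\cdot r).\tag{1}$$
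We call $\delta(\kappa):=\Lambda-D(\kappa\cdot p\|\kappa\cdot\mathcal E)\ge0$ the *loss* of $\kappa$.

Charvin et al. (2024, Appendix C.1) state that $\tilde p$ always attains (1), and then work with $D(\kappa\cdot p\|\kappa\cdot\tilde p)$. The two quantities are in fact different. Take the independence model, uniform bits $X,Y$ with $p(X\ne Y)=1/4$, and $T=X\oplus Y$. Then $D(\kappa\cdot p\|\kappa\cdot\tilde p)=\Lambda>0$. But (1) vanishes, because the product distribution with $X=0$ and $Y\sim\mathrm{Bernoulli}(1/4)$ gives $T$ the same law. We keep definition (1). With the reference fixed at $\tilde p$, parsimony forces symmetry for none of our models (Section 4).

**Definition 1.** A *split group* is a subgroup $G$ of $\mathrm{Bij}(\mathcal A_1)\times\dots\times\mathrm{Bij}(\mathcal A_d)$. Writing $[a]$ for the orbit of $a\in\mathcal A$, set
$$p_G(a):=\tilde p(a)\,\frac{p([a])}{\tilde p([a])},\qquad \mathrm{orb}_\varepsilon(p):=\min\big\{|\mathcal A/G|:\ G\text{ split},\ \|p-p_G\|_1\le\varepsilon\big\}.$$
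Let $K_\Sigma(R,\delta,\varepsilon)$ be the supremum of $\mathrm{orb}_\varepsilon(p)$ over all alphabets and all $p$ admitting an encoder of rate at most $R$ and loss at most $\delta$.

The ratio $p_G/\tilde p$ is exactly $G$-invariant. Invariance of the ratio to $\tilde p$ is the notion of symmetry underlying Charvin et al. (2024). In particular, when $\tilde p=p(X)\,\mathcal U(Y)$, the pairs $(\sigma,\tau)$ preserving $p/\tilde p$ are the equivariances of $p(Y|X)$. Thus "parsimony forces symmetry" means that $K_\Sigma$ is finite.

## 3. Information Parsimony and Group Symmetries

### 3.1. General classification

Say that two variables $i\ne j$ *interact* if $\{i,j\}\in\Sigma$, and that they form a *missing pair* otherwise.

**Definition 2.** The model has *type I* if there is no missing pair. It has *type II* if $\Sigma$ contains all singletons, there is a missing pair, and distinct missing pairs are disjoint. It has *type III* otherwise.

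Type I includes the models of all $k$-th order interactions, for $2\le k<d$. Type II includes independence of two variables, conditional independence $X-Z-Y$, and the four-cycle. Type III includes full independence of three or more variables.

**Theorem 3.** *There is $c=c(d)>0$ such that the following holds for $R\ge0$, $0<\varepsilon\le1/8$ and $0<\delta\le c\,\varepsilon^2$. Write $K:=K_\Sigma(R,\delta,\varepsilon)$ and $\bar R:=(R+1)\,\varepsilon^{-2}\log(1/\varepsilon)$.*

*(i) For type I, $\ R-O(1)\le\log K\le O(\bar R)$.*

*(ii) For type II, $\ \log K\le e^{O(\bar R)}$, and $\log K\ge c\,\delta^3e^{R/2}$ once $R$ is large enough in terms of $\delta$ and $d$.*

*(iii) For type III, $\ K_\Sigma(\log4,0,\varepsilon)=\infty$.*

*The upper bounds are achieved by product groups $G=G_1\times\dots\times G_d$.*

**Proof.** See Appendix B for the upper bounds and Section 4 for the lower bounds. ∎

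For fixed $\varepsilon$ and $\delta$, the number of orbits is therefore exponential in the rate, doubly exponential, or unbounded. Points (i) and (ii) require no bound on the alphabets, on $\Lambda$, or on $p/\tilde p$. The scaling $\delta\asymp\varepsilon^2$ is optimal (Section 4).

For type I, the proof gives more: outside a set of $e^{O(\bar R)}$ points, $p$ is $\varepsilon$-close to $\tilde p$ itself. Higher-order complexity which is spread over many rare symbols therefore cannot be compressed.

### 3.2. Application to equivariances

Two models have been proposed for the equivariances of a channel. Charvin et al. (2024) use $\mathcal E_{\rm ce}=\{r(X)\,\mathcal U(Y)\}$, which has type III. The independence model, which corresponds to Charvin et al. (2023), has type II. So parsimony forces symmetry only for the latter, where $\Lambda=I(X;Y)$. Here we can also treat large losses.

**Theorem 4.** *Let $\mathcal E$ be the independence model on $\mathcal X\times\mathcal Y$.*

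*(i) Assume $p\le b_0\,\tilde p$, and let $0<\varepsilon\le1$. For every encoder $\kappa$ of rate at most $R$, there are maps $f,g$, each with at most $\exp\exp\big(C(b_0,\varepsilon)(R+1)\big)$ values, such that*
$$\min\{I(f(X);Y),\ I(X;g(Y))\}\ \ge\ D(\kappa\cdot p\|\kappa\cdot\mathcal E)-\varepsilon .$$

*(ii) In (i), the group $G$ of pairs $(\sigma,\tau)$ with $f\circ\sigma=f$ and $g\circ\tau=g$ satisfies $D(p\|p_G)\le2\delta(\kappa)+2\varepsilon$.*

*(iii) Conversely, for any product group $G=G_1\times G_2$, the projection on orbits has rate at most $\log|\mathcal A/G|$ and loss exactly $D(p\|p_G)$.*

*(iv) There is a sequence of channels with uniform marginals, whose equivariance groups have two orbits on $\mathcal X\times\mathcal Y$, for which the rate needed to achieve loss $c/64$ tends to infinity.*

**Proof.** See Appendix C. ∎

Point (i) means that, at every point of the trade-off, the preserved information is matched by the channel $x\mapsto p(Y|f(x))$, whose invariance group has boundedly many orbits. Points (ii) and (iii) make the duality an equivalence. For bounded $p/\tilde p$, small loss at bounded rate is possible exactly when $p$ is close to some $p_G$, with $G$ a product group having boundedly many orbits. If $p(Y)$ is uniform, the elements of $G$ are exact equivariances of $p_G(Y|X)$.

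It follows that joint compression can be replaced by the separate compressions of the symmetric IB (Slonim et al., 2006), at exponentially larger rate and essentially twice the loss.

Point (iv) shows that the product form in (iii) matters. Equivariances which couple the input and the output need not afford compression to a bounded rate.

### 3.3. Relevant conceptual tools

To bound (1), we construct a random element of $\mathcal E$ which imitates a distribution closer to $p$ than $\tilde p$ is. The imitation only needs to pass each fixed bounded test on average, because an encoder of bounded rate then cannot detect it (Lemma 7). This is in the spirit of soft covering (Wyner, 1975).

The main step is Lemma 8, which imitates a dependent pair by a random *product* measure. It reveals $X$ through adaptive noisy questions, as in localisation schemes (Chen and Eldan, 2022). The questions are normalised so that the transcript is i.i.d., as in posterior matching (Shayevitz and Feder, 2011). We then keep only a sparse random part of the transcript. The full transcript defines the group's orbits, while the sparse part imitates the dependence which the transcript leaves unexplained.

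## 4. Synthetic examples

All lower bounds come from one family. Choose $2\le d'\le d$ with $[d']\notin\Sigma$. Let $\mathcal A_1=\mathcal A_2=[N]\times\{\pm1\}$, let $\mathcal A_l=\{\pm1\}$ for $3\le l\le d'$, and let the other alphabets be singletons. For a matrix $\xi\in\{\pm1\}^{N\times N}$, set
$$\chi\big((i,s_1),(j,s_2),s_3,\dots,s_{d'}\big):=\xi_{ij}\,s_1\cdots s_{d'},\qquad p_\xi:=(1+\chi/2)\,\mathcal U.\tag{2}$$
Every $S\in\Sigma$ omits one of the signs, so $\tilde p=\mathcal U$. Hence $\Lambda$ is the divergence of $(3/4,1/4)$ from $(1/2,1/2)$. Write $\chi_G$ for the average of $\chi$ over the orbits of $G$.

**Proposition 5.** *Fix $0<\delta<1$, and draw $\xi$ uniformly. With probability tending to one as $N\to\infty$:*

*(i) Every split group with $\mathbb E_{\mathcal U}|\chi-\chi_G|\le1/4$ has more than $N^2/10$ orbits. In particular, $\mathrm{orb}_{1/8}(p_\xi)>N^2/10$.*

*(ii) If $d'=2$, some encoder has loss at most $\delta$ and rate at most $2\log(\delta^{-3}\log N)+O(1)$.*

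**Proof.** See Appendix D. ∎

We now deduce the lower bounds of Theorem 3, relabelling the variables where needed.

- **Type I.** Take $d'=d$. The identity encoder has zero loss and rate at most $\log(2^dN^2)$. Choose the largest $N$ for which this is at most $R$.
- **Type II.** Take $d'=2$, with $\{1,2\}$ missing, and choose the largest $N$ allowed by point (ii).
- **Type III, with $\{1\}\notin\Sigma$.** Take $d'=2$ and $T=\chi$. This bit is uniform under every $r\in\operatorname{cl}\mathcal E$, so the loss is zero.
- **Type III, with $\{1,3\}$ and $\{2,3\}$ missing.** Take $d'=3$ and $T=(s_3,\ \xi_{ij}s_1s_2)$. These two bits are independent under every $r\in\operatorname{cl}\mathcal E$, and have mutual information $\Lambda$ under $p_\xi$. The loss is again zero.

The same family proves two claims made above. First, $T=\chi$ preserves all the divergence from the fixed reference $\tilde p$, for every $\Sigma$, although $\mathrm{orb}_{1/8}(p_\xi)$ is unbounded. Second, $p=(1+4\varepsilon\chi)\,\mathcal U$ has $\Lambda\le16\varepsilon^2$ and $\mathrm{orb}_\varepsilon(p)>N^2/10$. The constant encoder then gives $K_\Sigma(0,16\varepsilon^2,\varepsilon)=\infty$.

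## 5. Limitations

We determine $\log K$ for type I, and $\log\log K$ for type II, only up to factors depending on $d$ and $\varepsilon$. The doubly exponential lower bound needs a positive loss, however small. The number of variables is fixed, and the alphabets are finite.

Our groups permute symbols freely within blocks. They show that a highly symmetric approximation exists, but need not recover a particular geometric group which generated the data. We also give no algorithm for the DIB under definition (1).

## 6. Conclusion

Whether parsimony forces symmetry depends only on the singletons and pairs of the hierarchical model. It does so exactly when all marginals are free and no variable belongs to two missing pairs. This includes the dependence between a channel's input and output: if that dependence survives a narrow bottleneck, the channel is close to an exactly symmetric one, whatever the size of its alphabets.

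## Appendix A. General notations and results

Throughout, $\kappa$ has rate at most $R$. Write $L:=p/\tilde p$ and $\langle F\rangle:=\sum_a\tilde p(a)F(a)$. For a random function $F$ on $\mathcal A$, define
$$\|F\|_w:=\sup_{\phi:\mathcal A\to[-1,1]}\mathbb E\,|\langle F\phi\rangle|,$$
where $\phi$ is deterministic. This satisfies the triangle inequality, and $\|F\|_w\le\mathbb E\langle|F|\rangle$.

For distributions $P,Q$, the negative part of $\log(P/Q)$ has $P$-mean at most $1$. Markov's inequality thus gives, for $M>1$,
$$P(P/Q>M)\le\frac{D(P\|Q)+1}{\log M}.\tag{3}$$

**Lemma 6.** *If $\Sigma$ contains all singletons, then $D(\kappa\cdot p\|\kappa\cdot\mathcal E)\le4d(R+2)$.*

**Proof.** Draw $A^1,A^2,\dots$ i.i.d. from $p$, and set $w_n:=1/(n(n+1))$. Let $r_i$ put weight $w_n$ on $A_i^n$ for each $n$. Then $r:=r_1\otimes\dots\otimes r_d\in\operatorname{cl}\mathcal E$, and $r(a)\ge\sum_nw_n^d\,\mathbf 1\{A^n=a\}$.

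Fix $t$ with $(\kappa\cdot p)(t)>0$. Set $\iota_n:=\kappa(t|A^n)/(\kappa\cdot p)(t)$, $R_t:=D(p(A|t)\|p)$ and $M:=e^{2R_t+2}$. By (3), $\mathbb E[\iota_n\mathbf 1\{\iota_n>M\}]\le1/2$, so $\mathbb E\min(\iota_n,M)\ge1/2$.

Let $n_*$ be the first time at which the partial sums of $\min(\iota_n,M)$ reach $1$. Wald's identity gives $\mathbb E\,n_*\le2(M+1)$. Since $(\kappa\cdot r)(t)/(\kappa\cdot p)(t)\ge w_{n_*}^d\ge(n_*+1)^{-2d}$, Jensen's inequality yields
$$\mathbb E\log\frac{(\kappa\cdot p)(t)}{(\kappa\cdot r)(t)}\le2d\log(2M+3)\le4d(R_t+2).$$
Average over $t\sim\kappa\cdot p$. ∎

**Lemma 7.** *Let $q$ be a deterministic function with $0<q_-\le q\le q_+$. Let $W$ be a random element of $\mathcal M$, and $W_0$ a random function. Assume $W\ge\max(W_0,q_-)$ and $\|W_0-q\|_w\le\eta$, where $0<\eta<1$. Then*
$$\mathbb E_p\log q\ \le\ \delta(\kappa)+\log\mathbb E\langle W\rangle+\frac{2(R+\Lambda+1)\log(q_+/q_-)}{\log(1/\eta)}+\frac{\sqrt\eta}{q_-}.$$

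**Proof.** Write $P:=\kappa\cdot p$ and $\tilde P:=\kappa\cdot\tilde p$, and discard the $t$ with $\tilde P(t)=0$. Set $M:=\eta^{-1/2}$, and call $(a,t)$ *good* if $\kappa(t|a)\le M\tilde P(t)$.

The divergence of $p(a)\kappa(t|a)$ from $p(a)\tilde P(t)$ is $I_\kappa(A;T)+D(P\|\tilde P)\le R+\Lambda$. By (3), the bad pairs have probability at most $\beta:=(R+\Lambda+1)/\log M$ under $p(a)\kappa(t|a)$.

Let $q'(a,t)$ equal $q(a)$ on good pairs and $q_-$ on bad ones. Define
$$Q(t):=\sum_a\tilde p(a)\kappa(t|a)q'(a,t),\qquad Q_W(t):=\sum_a\tilde p(a)\kappa(t|a)W(a).$$
The log-sum inequality gives
$$\sum_tP(t)\log\frac{P(t)}{Q(t)}\le\sum_{a,t}p(a)\kappa(t|a)\log\frac{L(a)}{q'(a,t)}\le\Lambda-\mathbb E_p\log q+\beta\log\frac{q_+}{q_-}.\tag{4}$$

Set $\phi_t(a):=\mathbf 1\{(a,t)\text{ good}\}\,\kappa(t|a)/\tilde P(t)\in[0,M]$. Using $W\ge W_0$ on good pairs and $W\ge q_-$ on bad ones, we get $Q(t)-Q_W(t)\le\tilde P(t)\,|\langle(W_0-q)\phi_t\rangle|$. Also $Q_W(t)\ge q_-\tilde P(t)$. Hence
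$$\mathbb E\log\frac{Q(t)}{Q_W(t)}\le\mathbb E\,\frac{Q(t)-Q_W(t)}{Q_W(t)}\le\frac{M\eta}{q_-}.\tag{5}$$

Finally, $\tilde pW/\langle W\rangle$ belongs to $\mathcal E$, so
$$\Lambda-\delta(\kappa)\le\sum_tP(t)\log\frac{P(t)}{Q_W(t)}+\log\langle W\rangle.$$
Take expectations, and apply (4), (5) and Jensen's inequality. ∎

**Lemma 8.** *Let $\mu,\nu$ be full-support distributions on $\mathcal X,\mathcal Y$, let $b\ge1$, and let $k\ge1$ be an integer. Suppose that to each distribution $\rho$ on $\mathcal X$ is assigned $h_\rho:\mathcal X\times\mathcal Y\to[0,b]$, with $\sum_x\rho(x)h_\rho(x,y)=1$ for all $y$. Then there are a finite-valued variable $U$, jointly distributed with $X\sim\mu$, and random functions $u(x),v(y)\ge0$, with the properties below. Here $\rho_U$ is the law of $X$ given $U$, and*
$$q(x,y):=\mathbb E[h_{\rho_U}(x,y)\mid X=x].$$

*(i) $U$ is a function of $(\omega,f_\omega(X))$, where $\omega$ is independent of $X$ and each map $f_\omega$ has at most $2^{k^2}$ values.*

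*(ii) $\mathbb Eu(x)=\mathbb Ev(y)=1$ and $\mathbb E[u(x)v(y)]=q(x,y)$. Moreover $\sum\mu u=1$, $\sum\nu v\le b$, and $\sum\mu\nu q=1$.*

*(iii) $\operatorname{Var}(\mu(x)u(x))\le b\mu(x)/k$ and $\operatorname{Var}(\nu(y)v(y))\le b\nu(y)/k$.*

*(iv) $\|uv-q\|_w\le2\sqrt{b/k}$, with $\mu\otimes\nu$ in the role of $\tilde p$.*

**Proof.** *The transcript.* Let $n:=k^2$. Draw independently $X\sim\mu$, $Y_1,\dots,Y_n\sim\nu$, and $V_1,\dots,V_n$ uniform on $[0,1]$. Define recursively
$$B_j:=\mathbf 1\{V_j<h_{\rho_j}(X,Y_j)/b\},\qquad Z_j:=(Y_j,B_j),$$
where $\rho_j$ is the law of $X$ given $Z_{<j}$, chosen arbitrarily on null histories. The normalisation of $h$ gives $\mathbb P(B_j=1\mid Z_{<j},Y_j)=1/b$. Thus the $Z_j$ are i.i.d., with law $\nu\otimes\mathrm{Bernoulli}(1/b)$.

Let $U:=(j_0,Z_{<j_0})$, with $j_0$ independent and uniform on $[n]$. Point (i) holds with $\omega:=(j_0,(Y_j,V_j)_{j\le n})$ and $f_\omega(X):=(B_1,\dots,B_n)$.

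*The product measure.* Split $[n]$ into $k$ blocks of size $k$. Independently choose a uniform index $j_l$ in the $l$-th block, and let $S:=\{j_1,\dots,j_k\}$. Define
$$\mu(x)u(x):=\mathbb P(X=x\mid S,Z_S),\qquad \nu(y)v(y):=\frac bk\sum_{j\in S}B_j\mathbf 1\{Y_j=y\}.$$
The statements about $v$ alone follow because the $Z_j$ are i.i.d. The identities $\mathbb Eu(x)=1$, $\sum\mu u=1$ and $\sum\mu\nu q=1$ follow from the definitions.

For $|\phi|\le1$, put $F_j:=bB_j\phi(X,Y_j)$, so that $\mathbb EF_j^2\le b$. Then
$$\sum_{x,y}\mu\nu\,uv\,\phi=\frac1k\sum_{l=1}^k\mathbb E[F_{j_l}\mid S,Z_S].\tag{6}$$
We have $\mathbb EF_j=\mathbb E[h_{\rho_j}(X,Y_j)\phi(X,Y_j)]$, and $Y_j$ is independent of $(X,Z_{<j})$. So (6) has mean $\sum\mu\nu q\phi$, which completes (ii).

*Concentration.* We use the Hoeffding decomposition (Efron and Stein, 1981). For square-integrable $F$, the variable $\mathbb E[F\mid Z_1,\dots,Z_n]$ is an orthogonal sum $\sum_{I\subseteq[n]}F^I$, and its conditional expectation given $Z_{I'}$ is $\sum_{I\subseteq I'}F^I$.

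Each non-empty $I$ lies in $S$ with probability at most $1/k$. Taking $F=\mathbf 1\{X=x\}$ proves the first half of (iii).

Similarly, given $j_l=j$, each $I\not\subseteq\{j\}$ lies in $S$ with probability at most $1/k$. So the $l$-th term of (6) is within $\sqrt{b/k}$, in $L^2$, of $\mathbb E[F_{j_l}\mid j_l,Z_{j_l}]$, which has the same mean. These $k$ new variables are independent, with variances at most $b$. Their average is therefore within $\sqrt{b/k}$ of its mean in $L^2$. This proves (iv). ∎

## Appendix B. Proof of the upper bounds in Theorem 3

Let $\Sigma$ have type I or II, so that $p$ and $\tilde p$ have the same one-variable marginals. Fix $0<\theta\le1/2$ and assume $\delta(\kappa)\le\theta^2$. By Lemma 6, $\Lambda=O(R+1)$. Set
$$m:=\big\lceil\exp\big(C_1(R+1)\,\theta^{-2}\log(1/\theta)\big)\big\rceil,\qquad\tau:=m^{-(d+2)},$$
with $C_1=C_1(d)$ large. Then $m^{-1/2}\le\theta^2$, and Lemma 7 gives
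$$\mathbb E_p\log q\le\log\mathbb E\langle W\rangle+2\theta^2\tag{7}$$
whenever $W\in\mathcal M$, $W\ge\max(W_0,\theta^{4d})$, $1/2\le q\le2$ and $\|W_0-q\|_w\le m^{-1/2}$.

Call a symbol $a_i$ *light* if $p(a_i)\le\tau$. Let $a_i^*$ equal $a_i$ if it is not light, and a new symbol $*$ otherwise. The resulting alphabet $\mathcal A_i^*$ has size $J_i\le1/\tau$.

### B.1. Points with light coordinates

Call $F\in\Sigma$ *dominating* if $|F|\in\{1,2\}$ and every variable outside $F$ interacts with a variable of $F$. Let $\mathcal L_F$ be the set of points whose coordinates in $F$ are all light.

**Lemma 9.** *If $F$ is dominating, then $\sum_{a\in\mathcal L_F}|p(a)-\tilde p(a)|=O(\theta)$.*

**Proof.** Let $\mathcal S:=\{a\in\mathcal L_F:p(a)>\tilde p(a)\}$. As $F\in\Sigma$, we have $p(\mathcal L_F)=\tilde p(\mathcal L_F)$. It thus suffices to show $p(\mathcal S)-\tilde p(\mathcal S)=O(\theta)$.

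Relabel so that $F=\{1\}$ or $F=\{1,2\}$. Set $\mathrm{pa}(1)=\mathrm{pa}(2)=1$. For $i\ge3$, choose $\mathrm{pa}(i)\in F$ interacting with $i$. Define
$$w:=\theta/m+\tau\le1/m,\qquad\beta_1:=w\,m^{1-d}\ge\tau,\qquad\beta_i:=m\quad(i\ge2).$$
Let $I(a,a')$ be the set of $i$ with $a_i=a_i'$ and $a_{\mathrm{pa}(i)}=a'_{\mathrm{pa}(i)}$. For $a'\in\mathcal S$, put
$$W_{a'}(a):=\prod_{i\in I(a,a')}\frac{\beta_i}{\tilde p(a_i'\mid a'_{<i})}.$$
Then $W_{a'}\in\mathcal M$, $W_{a'}\ge1$, and $W_{a'}(a')=w/\tilde p(a')$. For $a'\notin\mathcal S$, put $W_{a'}:=1$.

If $A'\sim\tilde p$, the chain rule gives
$$\mathbb E\,W_{A'}(a)\le1+\sum_{I\ne\emptyset}\Big(\prod_{i\in I}\beta_i\Big)\sum_{\substack{a'\in\mathcal S\\ I(a,a')=I}}\ \prod_{i\notin I}\tilde p(a_i'\mid a'_{<i}).$$
In the inner sum, $a'_I=a_I$ is fixed. Summing over the other coordinates, from the last to the first, shows that this sum is at most $1$. There are three cases.

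- If $I=[d]$, then $a'=a$, and the term equals $w\mathbf 1_{\mathcal S}(a)$.
- If $1\in I\ne[d]$, the term is at most $w/m\le m^{-2}$.
- If $1\notin I$, then $a_1'\ne a_1$, so every $i\in I$ has $\mathrm{pa}(i)=2$. Hence $2\notin I$, and $a'_2=a_2$ is light. The inner sum is then at most $\sum_{a_1'}\tilde p(a_1',a_2)\le\tau$, and the term is at most $m^d\tau=m^{-2}$.

Therefore $\mathbb E\,W_{A'}\le1+\theta\mathbf 1_{\mathcal S}/m+2^dm^{-2}$. Draw $A^1,\dots,A^m$ i.i.d. from $\tilde p$, and let $W:=\prod_jW_{A^j}$. Then $\mathbb EW\le\exp(\theta\mathbf 1_{\mathcal S}+2^d/m)$, so
$$\log\mathbb E\langle W\rangle\le\theta\,\tilde p(\mathcal S)+O(\theta^2).$$

On the other hand, $\tilde p\le\tau$ on $\mathcal S$, so
$$W(a)\ge1+\sum_j\big(W_{A^j}(a)-1\big)\ge W_0(a):=1+\frac{\theta\,\mathbf 1_{\mathcal S}(a)}{m\,\tilde p(a)}\sum_j\mathbf 1\{A^j=a\}.$$
With $q:=1+\theta\mathbf 1_{\mathcal S}$, the variance bound for an empirical mean gives $\|W_0-q\|_w\le m^{-1/2}$. Since $\mathbb E_p\log q\ge\theta\,p(\mathcal S)-\theta^2$, the claim follows from (7). ∎

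### B.2. Missing pairs

Suppose that $\{1,2\}$ is missing, so that variables $1$ and $2$ each interact with all of $3,\dots,d$. Write $a=(x,y,z)$, where $z$ is the empty tuple if $d=2$. No set in $\Sigma$ contains both $1$ and $2$, so
$$\tilde p(x,y,z)=\tilde p(z)\,\mu_z(x)\,\nu_z(y).$$
Let $\mathcal H$ be the set of $z$ with no light coordinate.

**Lemma 10.** *There are a map $f$ on $\mathcal A_1$ with at most $\exp(m^{O(1)})$ values, and a function $\Phi$, such that*
$$\big\langle\mathbf 1_{\mathcal H}(z)\,|L-\Phi(f(x),y,z)|\big\rangle=O(\theta).$$

**Proof.** Call *cells* the elements of $\prod_{l\ge3}\mathcal A_l^*$. Their number is $J\le\tau^{-d}$. Set $k:=(J^2m)^4$.

*Step 1: the target $q$.* For $z\in\mathcal H$ and a distribution $\rho$ on $\mathcal A_1$, let
$$L_\rho(y,z):=\sum_x\rho(x)L(x,y,z),\qquad s_\rho:=\operatorname{sign}(L-L_\rho),$$
$$h_\rho(x,y):=1+\frac\theta2\Big(s_\rho(x,y,z)-\sum_{x'}\rho(x')s_\rho(x',y,z)\Big).$$
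Apply Lemma 8 to $\mu_z,\nu_z$ with $b=2$, independently for each $z\in\mathcal H$. This gives $X_z,U_z,u_z,v_z,q_z$. For cells $\zeta\notin\mathcal H$, set $u_\zeta=v_\zeta=q_\zeta=1$.

Put $q(x,y,z):=q_{z^*}(x,y)$. Then $|q-1|\le\theta$ and $\langle q\rangle=1$. Under $\rho$, the covariance of $L$ and $s_\rho$ is the mean of $|L-L_\rho|$. Hence
$$\mathbb E_p[q-1]=\frac\theta2\sum_{z\in\mathcal H}\tilde p(z)\sum_y\nu_z(y)\,\mathbb E\big|L(X_z,y,z)-L_{\rho_{U_z}}(y,z)\big|.\tag{8}$$

*Step 2: a random element of $\mathcal M$.* The function $u_{z^*}(x)$ need not factor into pairwise terms, so we simulate it with random labels. Call a symbol $x$ or $y$ *tiny* if its probability is at most $k^{-1/2}$. Give each tiny symbol an independent uniform cell $\zeta(x)$ or $\zeta(y)$. With $\gamma:=\theta^2$, define for tiny $x$
$$\hat u(x,z):=\big(\gamma+u_{\zeta(x)}(x)\big)\prod_{l\ge3}\big(\gamma+J_l\,\mathbf 1\{\zeta_l(x)=z_l^*\}\big),$$
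and set $\hat u:=1$ for other $x$. Define $\hat v$ in the same way. Then $W:=\hat u\hat v$ belongs to $\mathcal M$, and $W\ge\theta^{4d}$. Let $W_0\le W$ be the same expression with $\gamma$ replaced by $0$.

Expanding $W(a)-W_0(a)$ gives at most $4^d$ terms, each containing a factor $\gamma$. Each coefficient has mean at most $2$. Indeed, given the labels, any product of its $u$ and $v$ factors has mean at most $2$ by Lemma 8(ii). The label factors are independent with mean $1$. Thus
$$\mathbb E\langle W-W_0\rangle=O(\theta^2).\tag{9}$$

*Step 3: $W_0$ imitates $q$.* For tiny $x$, set $u':=u_{z^*}(x)$ and $\alpha:=J\mathbf 1\{\zeta(x)=z^*\}$. For other $x$, set $u'=\alpha=1$. Define $v'$ and $\alpha'$ similarly from $y$. Then $W_0=\alpha\alpha'u'v'$, and
$$W_0-q=(u_{z^*}v_{z^*}-q)+(u'v'-u_{z^*}v_{z^*})+(\alpha-1)\alpha'u'v'+(\alpha'-1)u'v'.$$
Note that $\sum_x\mu_zu'\le2$ and $\sum_y\nu_zv'\le3$ for every $z$. We bound the four terms in $\|\cdot\|_w$.

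The first is $O(k^{-1/2})$, by Lemma 8(iv) averaged over $z$.

For the second, at most $k^{1/2}$ symbols $x$ are not tiny. Lemma 8(iii) and the Cauchy–Schwarz inequality give
$$\mathbb E\sum_x\mu_z(x)\,|u'-u_{z^*}|\le\sum_{x\text{ not tiny}}\sqrt{2\mu_z(x)/k}\le\sqrt2\,k^{-1/4}.$$
The same holds for $v$. As $|u'v'-uv|\le|u'-u|v'+u|v'-v|$, the second term is $O(k^{-1/4})$.

For the third, fix $|\phi|\le1$ and condition on everything except the labels $\zeta(x)$. Then $\langle(\alpha-1)\alpha'u'v'\phi\rangle$ is a sum of independent centred variables indexed by the tiny $x$. They are bounded in absolute value by $3J^2\psi(x)$, where $\psi(x):=\sum_z\tilde p(x,z)u_{z^*}(x)$. By Lemma 8, $\mathbb E\psi(x)=p(x)$ and $\operatorname{Var}\psi(x)\le2p(x)/k$. So
$$\sum_{x\text{ tiny}}\mathbb E\,\psi(x)^2\le k^{-1/2}+2/k,$$
and the third term is $O(J^2k^{-1/4})$. The fourth is bounded in the same way, using the labels $\zeta(y)$.

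Altogether $\|W_0-q\|_w=O(1/m)$, which is at most $m^{-1/2}$ for $C_1$ large.

*Step 4: conclusion.* Step 3 with $\phi=1$, together with (9), gives $\log\mathbb E\langle W\rangle\le O(\theta^2)$. Since $\log q\ge q-1-\theta^2$, inequality (7) yields $\mathbb E_p[q-1]=O(\theta^2)$. The double sum in (8) is therefore $O(\theta)$.

For each $z\in\mathcal H$, fix a value of $\omega_z$ in Lemma 8(i) for which the contribution of $z$ is at most its mean. The map $f:=(f_{\omega_z})_{z\in\mathcal H}$ has at most $2^{Jk^2}=\exp(m^{O(1)})$ values. It determines each $U_z$, so we can take $\Phi:=L_{\rho_{U_z}}(y,z)$. ∎

### B.3. End of the proof

Let $f_i(a_i)$ record $a_i^*$ and, if $i$ belongs to a missing pair, the map given by Lemma 10 for variable $i$. Let $G_i$ be the group of permutations preserving $f_i$, and $G:=\prod_iG_i$. Its orbits are the fibres of $(f_1,\dots,f_d)$. There are at most $m^{O(1)}$ of them for type I, and at most $\exp(m^{O(1)})$ for type II.

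The function $L_G:=p_G/\tilde p$ is the conditional expectation of $L$ given the orbit, under $\tilde p$. Conditional expectations contract $L^1$. So for every $G$-invariant set $\mathcal S$ and $G$-invariant function $\Phi$,
$$\langle\mathbf 1_{\mathcal S}|L-L_G|\rangle\le2\langle\mathbf 1_{\mathcal S}|L-\Phi|\rangle.\tag{10}$$
We cover $\mathcal A$ by $O(1)$ invariant sets, according to the set $\ell(a)$ of light coordinates of $a$.

- **$\ell(a)$ is empty.** The orbit of $a$ is a singleton, so $L(a)=L_G(a)$.
- **$\ell(a)$ lies in a missing pair,** say $\{1,2\}$. Then $a$ belongs to the invariant set $\{z\in\mathcal H\}$. Let $E_1$ and $E_2$ be the conditional expectations given $(f_1(x),y,z)$ and $(x,f_2(y),z)$. By conditional independence, $L_G=E_1E_2L$ on this set. Lemma 10 and the argument for (10) show that $L-E_1L$ and $L-E_2L$ have $L^1$ norm $O(\theta)$ there. So does $L-L_G=(L-E_1L)+E_1(L-E_2L)$.
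- **Otherwise,** $\ell(a)$ contains a variable in no missing pair, or two variables from different missing pairs. In both cases it contains a dominating set $F$, so $a\in\mathcal L_F$. Lemma 9 and (10), with $\Phi=1$, bound the contribution of $\mathcal L_F$ by $O(\theta)$.

Thus $\|p-p_G\|_1=\langle|L-L_G|\rangle=O(\theta)$. Taking $\theta=\sqrt c\,\varepsilon$, with $c=c(d)$ small, makes this at most $\varepsilon$ and gives $\log m=O(\bar R)$. ∎

## Appendix C. Proof of Theorem 4

*(i).* Let $s:=\varepsilon/2$, $b:=(b_0+s)/s$, and $L_\rho(y):=\sum_x\rho(x)L(x,y)$. Apply Lemma 8 to the marginals of $p$, with
$$h_\rho:=\frac{L+s}{L_\rho+s}\in[1/b,\,b].$$
Join $U$ to $(X,Y)\sim p$ by drawing $\omega$ independently. Then $L_{\rho_U}(y)=p(y|U)/p(y)$, so $\mathbb E[1/L_{\rho_U}(Y)]\le1$. By Jensen's inequality,
$$\mathbb E_p\log q\ge\mathbb E\log\frac{L(X,Y)}{L_{\rho_U}(Y)}-\mathbb E\log\Big(1+\frac s{L_{\rho_U}(Y)}\Big)\ge\Lambda-I(U;Y)-s.$$

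Let $\gamma:=\varepsilon/8$, $W:=(u+\gamma)(v+\gamma)$ and $W_0:=uv$. Then $\log\mathbb E\langle W\rangle=2\log(1+\gamma)\le\varepsilon/4$. Apply Lemma 7 with $q_-=\min(\gamma^2,1/b)$, $q_+=b$ and $\eta=2\sqrt{b/k}$. As $\Lambda\le\log b_0$, its last two terms sum to at most $\varepsilon/4$ for some $k\le\exp(C(b_0,\varepsilon)(R+1))$. Hence
$$I(U;Y)\ge\Lambda-\delta(\kappa)-\varepsilon.$$
By Lemma 8(i), $I(U;Y)\le\mathbb E_\omega I(f_\omega(X);Y)$, so some $f=f_\omega$ works, after enlarging $C(b_0,\varepsilon)$. Exchanging $X$ and $Y$ gives $g$.

*(ii).* Abbreviate $f(X),g(Y)$ to $f,g$. Then
$$D(p\|p_G)=I(X;Y)-I(f;g)=I(X;Y|f)+I(f;Y|g)\le I(X;Y|f)+I(X;Y|g).$$
By (i), each of the last two terms is at most $\delta(\kappa)+\varepsilon$.

*(iii).* The projection maps $\operatorname{cl}\mathcal E$ onto the product distributions on $\mathcal X/G_1\times\mathcal Y/G_2$. So (1) equals $I([X];[Y])$, and the loss is $I(X;Y)-I([X];[Y])=D(p\|p_G)$. The rate is the entropy of the orbit.

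*(iv).* In (2), take $d'=2$ and $N=2^n$, identify $[N]$ with $\mathbb F_2^n$, and let $\xi_{ij}=(-1)^{i\cdot j}$. The function $\chi$ is preserved by the maps
$$\big((i,s_1),(j,s_2)\big)\mapsto\big((i+i_0,s_1),\ (j,(-1)^{i_0\cdot j}s_2)\big),$$
by their mirror images, and by flipping both signs. These send any point to $((0,1),(0,\chi))$. So the equivariance group has two orbits.

The matrix $\xi$ has operator norm $\sqrt N$, so $|\langle\mathbf 1_{\mathcal S}\chi\rangle|\le N^{-1/2}$ for every rectangle $\mathcal S$ (Lindsey's lemma). The orbits of a product group are rectangles. If there are $K$ of them, then $\langle|\chi_G|\rangle\le KN^{-1/2}$, and
$$\|p_\xi-p_G\|_1\ge\tfrac12\big(1-KN^{-1/2}\big).$$
Theorem 3(ii), with $\varepsilon=1/8$, now forces the rate at loss $c/64$ to tend to infinity with $N$. ∎

## Appendix D. Proof of Proposition 5

*(i).* We first count the orbit partitions of split groups. For a subgroup $H\le G$, let $\Delta(H):=|\mathcal A/H|-|\mathcal A/G|$. At least $\Delta(H)$ orbits of $H$ fill at most half of their $G$-orbit. A uniform $g\in G$ sends a given point of such an orbit outside it with probability at least $1/2$. So adjoining some $g$ to $H$ merges at least $\Delta(H)/2$ of these orbits with others, and reduces $\Delta$ by at least a quarter.

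Starting from the trivial group, it follows that $O(\log N)$ elements of $G$ generate a group with the same orbits as $G$. There are $e^{O(N\log N)}$ split permutations, and hence at most $e^{O(N\log^2N)}$ orbit partitions.

Suppose $\langle|\chi-\chi_G|\rangle\le1/4$. Let $\sigma$ be the sign of $\chi_G$, with value $1$ at zeros. It is $G$-invariant and differs from $\chi$ on at most a quarter of $\mathcal A$, so $\langle\sigma\chi\rangle\ge1/2$.

For a fixed $\sigma$, we have $\langle\sigma\chi\rangle=N^{-2}\sum c_{ij}\xi_{ij}$ with $|c_{ij}|\le1$. By Hoeffding's inequality, this reaches $1/2$ with probability at most $e^{-N^2/8}$. Groups with at most $N^2/10$ orbits yield at most $2^{N^2/10}e^{O(N\log^2N)}$ invariant sign functions. A union bound proves (i).

*(ii).* We combine the extractor property of random matrices (Chor and Goldreich, 1988) with random hashing, which is also used in communication-constrained testing (Acharya et al., 2020).

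Let $k:=\lceil6\delta^{-2}\log(2N)\rceil$ and
$$\mathcal P:=\{u\in\mathbb R^N:\ \|u\|_1\le1,\ \|u\|_\infty\le1/k\}.$$
For large $N$, the vertices of $\mathcal P$ have exactly $k$ non-zero entries, equal to $\pm1/k$. There are at most $(2N)^k$ of them. By Hoeffding's inequality and bilinearity,
$$\Big|\sum_{i,j}u_iv_j\xi_{ij}\Big|\le\delta\qquad\text{for all }u,v\in\mathcal P,\tag{11}$$
except with probability at most $2(2N)^{2k}e^{-\delta^2k^2/2}$, which tends to zero.

Assume (11), and let $M:=\lceil8k/\delta\rceil$. The encoder draws uniformly random functions $g_l:\mathcal A_l\to[M]$, for $l=1,2$, and outputs
$$T:=\big(g_1,\ g_2,\ g_1(A_1),\ g_2(A_2),\ \chi(A)\big).$$
As $g_1,g_2$ are independent of $A$, the rate is at most $2\log M+\log2$, as required.

Every $r\in\operatorname{cl}\mathcal E$ is a product $r_1\otimes r_2$. Let $H_l:=\{a_l:r_l(a_l)>1/k\}$, so that $|H_l|\le k$. Consider the event
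$$\mathcal S:=\{g_l(A_l)\notin g_l(H_l)\text{ for }l=1,2\},$$
which is determined by $T$. Under $p_\xi$, it fails with probability at most $2k/M+k/N\le\delta/2$ for large $N$.

Given $g_1,g_2$, the event $\mathcal S$ is a rectangle whose sides avoid $H_1$ and $H_2$. So $\mathbb E_r[\mathbf 1_{\mathcal S}\chi\mid g_1,g_2]$ is a sum of the form in (11), and is at most $\delta$.

Apply the variational bound $D(P\|Q)\ge\mathbb E_P\log F-\log\mathbb E_QF$ with $F:=1+\mathbf 1_{\mathcal S}\chi/2$:
$$D(\kappa\cdot p_\xi\|\kappa\cdot r)\ge\Lambda-\frac\delta2\log\frac32-\log\Big(1+\frac\delta2\Big)\ge\Lambda-\delta.$$
As $r$ was arbitrary, the loss is at most $\delta$. ∎
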